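\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}}
\begin{document}

\title{{\bf Supervisory Control of Fuzzy Discrete Event Systems: Computing Optimal Supervisors When Controllability Is Undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{150mm}
{\bf Abstract:} Qiu's controllability theorem tells when a supervisor can make a fuzzy discrete event system meet a specification exactly, but the accompanying test covers only max-min automata. We strengthen it to a theorem on the least achievable error in the supremum norm, which is effective for both max-product and max-min automata with rational data. Specifically, (i) we give a formula for the least error of any number of partially observing supervisors acting conjunctively; error zero is the case treated by Qiu; (ii) we show that comparing this error with a positive rational tolerance is PSPACE-complete; (iii) we prove that the least error is rational and that a program for an exactly optimal supervisor can always be computed, indeed a finite-state machine if all degrees of uncontrollability are positive; (iv) for nested observations we obtain the same synthesis result when blocking is charged as error, and the finite-state supervisors produced are nonblocking whenever the plant is. In contrast, Qiu's exact condition is undecidable for max-product automata, and so is the nonblocking tolerance problem for two incomparable observers.
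\end{minipage}
\end{center}

\section*{I. Introduction}

In the supervisory control theory of Ramadge and Wonham \cite{RW}, a discrete event system (DES) is described by the event strings it can execute, and a supervisor restricts these strings by disabling events. Lin and Ying \cite{LY} introduced fuzzy DESs for applications in which states and transitions hold only to a degree. Their states are vectors over $[0,1]$, and events act on them by max-product multiplication.

The controllability theorem for fuzzy DESs is due to Qiu \cite{Qiu} and, with a crisp set of uncontrollable events, to Cao and Ying \cite{CY1}. Let $L$ be the fuzzy language of the plant, let $\Kb\le L$ be a prefix-closed specification with $\Kb(\epsilon)=1$, and let $u(\sigma)$ be the degree to which the event $\sigma$ is uncontrollable. Theorem 1 of \cite{Qiu} says that some supervisor achieves $\Kb$ if and only if
\begin{equation}\label{qiu}
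\min\{\Kb(s),u(\sigma),L(s\sigma)\}\le \Kb(s\sigma)\quad\mbox{for all } s,\sigma .
\end{equation}
Qiu tests (\ref{qiu}) for max-min automata by enumerating their finitely many fuzzy states. Max-product automata may have infinitely many fuzzy states, and \cite{Qiu} leaves them without a general test. It also asks for efficient algorithms. Moreover, when (\ref{qiu}) fails the theorem does not say how close to the specification one can get.

Later work extended the exact theory in several directions. Cao and Ying \cite{CY2} treated partial observation and decentralized control, and gave an abstract criterion for fitting the controlled behavior between two fuzzy languages. Qiu and Liu \cite{QL} introduced degrees of observability, with a test for max-min automata. Schmidt and Boutalis \cite{SB} gave algorithms for supremal controllable sublanguages and infimal controllable superlanguages, and Deng and Qiu \cite{DQ} studied simulation equivalence. Control up to a distance has been considered for crisp \cite{CY3} and probabilistic \cite{PL} DESs. We know of no earlier method that finds a closest achievable fuzzy behavior, with or without nonblocking. The supremal and infimal languages do not provide one: in Example 1 both have error $1$, while the optimum is $1/2$.

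The purpose of this paper is to solve this optimization problem, including the max-product case. Section II fixes the model. In Section III we determine the least error (Theorem 1), test it against any positive tolerance in polynomial space (Theorem 2), and prove the main result (Theorem 3): for automata with rational data, exactly optimal supervisors are computable. When the observations are nested, and in particular for a single supervisor, this remains true with blocking taken into account. Section IV gives the limits of these results (Theorem 4). In particular, no general test of (\ref{qiu}) exists for max-product automata, and for max-min automata the test is PSPACE-complete. Thus one can always build a best supervisor for a max-product system, although one cannot in general decide whether its error is zero. Section V concludes.

\section*{II. Fuzzy Discrete Event Systems}

\subsection*{{\it A. Plants, Supervisors, and Errors}}

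Let $\Sigma$ be a finite set of events and $\epsilon$ the empty string. A fuzzy language is a map $F:\Sigma^*\to[0,1]$. Its prefix-closure is $pr(F)(t)=\sup_z F(tz)$. We write $\wedge$ for the minimum and $\|F-F'\|=\sup_t|F(t)-F'(t)|$.

A {\it fuzzy automaton} consists of a finite set $Q$, an initial row vector $\iota$, a $Q\times Q$ matrix $M_\sigma$ for each event, and a marking column vector $\varphi$, all with entries in $[0,1]$. With $*$ denoting max-product or max-min multiplication, it {\it marks} the language
\[
\sigma_1\cdots\sigma_n\mapsto \iota*M_{\sigma_1}*\cdots*M_{\sigma_n}*\varphi .
\]
It {\it generates} the language obtained by replacing $\varphi$ with the all-ones vector. The plant $G$ generates $L$ and marks $L_m$, and we assume $L(\epsilon)=1$. It is {\it nonblocking} if $pr(L_m)=L$. The specification is a fuzzy language $K$, and $\Kb=pr(K)$. We do not assume $K\le L$.

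We use the fuzzy uncontrollability of \cite{Qiu} within the conjunctive architecture of \cite{CY2}. There are $d\ge1$ sites. Site $i$ observes the events in $\Sigma_i\subseteq\Sigma$, through the projection $P_i$ that erases all other events, and has degrees of uncontrollability $u_i:\Sigma\to[0,1]$. The observations are {\it nested} if $\Sigma_1\supseteq\cdots\supseteq\Sigma_d$. The setting of \cite{Qiu} is $d=1$, $\Sigma_1=\Sigma$.

A {\it supervisor} is a tuple $S$ of maps $S_i:\Sigma_i^*\times\Sigma\to[0,1]$ satisfying the admissibility condition $S_i(P_is,\sigma)\ge u_i(\sigma)\wedge L(s\sigma)$. The controlled languages are given by
\[
L_S(\epsilon)=1,\qquad L_S(s\sigma)=L_S(s)\wedge L(s\sigma)\wedge\min_i S_i(P_is,\sigma),\qquad L_{S,m}=L_S\wedge L_m .
\]
By admissibility, replacing $S_i$ with $\max\{S_i,u_i\}$ does not change $S_i(P_is,\sigma)\wedge L(s\sigma)$. We therefore assume throughout that $S_i\ge u_i$.

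A {\it step} of $t$ is a pair $(r,\sigma)$ such that $r\sigma$ is a prefix of $t$. Let $\hS(t)$ be the minimum of $S_i(P_ir,\sigma)$ over all sites and all steps of $t$, with $\hS(\epsilon)=1$. Since $L$ does not increase along strings and $L_m\le L$,
\[
L_S=L\wedge\hS,\qquad L_{S,m}=L_m\wedge\hS .
\]
From now on $(X,Y)$ ranges over the two pairs $(L,\Kb)$ and $(L_m,K)$.

\head{Definition 1.} The {\it error} and the {\it blocking degree} of $S$ are
\begin{align*}
E(S)&=\max\{\|L_S-\Kb\|,\|L_{S,m}-K\|\}=\max_{(X,Y)}\|(X\wedge\hS)-Y\|,\\
B(S)&=\sup\{L_S(t):pr(L_{S,m})(t)<L_S(t)\},
\end{align*}
where $\sup\emptyset=0$. Put $E_\nb(S)=\max\{E(S),B(S)\}$, and let $e$ and $e_\nb$ be the infima of $E$ and $E_\nb$ over all supervisors.

\medskip
We always have $pr(L_{S,m})\le L_S$. Hence $B(S)=0$ means precisely that $S$ is nonblocking in the sense of \cite{Qiu}, that is, $pr(L_{S,m})=L_S$. Note that $E(S)=0$ implies $B(S)=0$. If marking is of no interest, one takes $L_m=L$ and $K=\Kb$.

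For $y\in\Sigma_i^*$ and $\eta\ge0$ define
\begin{equation}\label{canon}
k_i(y,\sigma)=\sup\{\Kb(s\sigma):P_is=y\},\qquad S_i^\eta(y,\sigma)=\max\{u_i(\sigma),\,k_i(y,\sigma)-\eta\}.
\end{equation}
For each step $(r,\sigma)$ of $t$ we have $k_i(P_ir,\sigma)\ge\Kb(r\sigma)\ge\Kb(t)$. Therefore
\begin{equation}\label{low}
\hS^\eta\ge\Kb-\eta\ge K-\eta .
\end{equation}

\subsection*{{\it B. Finite Instances}}

A {\it finite instance} consists of the plant $G$, an automaton $H$ marking $K$, the sets $\Sigma_i$ and the maps $u_i$. All numbers are rational and written in binary, and each of $G,H$ may be max-product or max-min. A function on strings is {\it finite-state} if a deterministic finite automaton with outputs on its states computes it. A supervisor is finite-state if each map $y\mapsto S_i(y,\cdot)$ is.

We call $L,L_m,K,\Kb$ and the maps $s\mapsto k_i(P_is,\sigma)$ the {\it basic languages}. Each is marked by an automaton computable in polynomial time. To see this, let $H=(Q,\iota,M,\varphi)$, and let $A$ and $U_i$ be the entrywise suprema of the matrices of all strings over $\Sigma$ and over $\Sigma\setminus\Sigma_i$, respectively. Deleting a cycle does not lower the weight of a path, so strings of length less than $|Q|$ suffice, and $A,U_i$ are obtained by $|Q|$ matrix multiplications each. For $\Kb$, use the marking vector $A*\varphi$. For $k_i(P_is,\sigma)$, use the initial vector $\iota*U_i$, the matrix $M_a*U_i$ for $a\in\Sigma_i$, the identity for the other events, and the marking vector $M_\sigma*A*\varphi$.

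The {\it generators} are the entries of these automata, the numbers $u_i(\sigma)$, and $1/2$. Let $V$ consist of $0$, $1$ and all finite products of generators. Every basic language takes its values in $V$. For each $\tau>0$ the set $V\cap[\tau,1]$ is finite, and it is computable when $\tau$ is rational. In particular, every nonempty subset of $V$ has a largest element.

Let $[x]_\tau=x$ if $x\ge\tau$, and $[x]_\tau=0$ otherwise. Discarding small degrees is a known way of approximating max-product automata; see Li \cite{Li}.

\head{Lemma 1.} For a basic language $F$ and a rational $\tau>0$, the map $[F]_\tau$ is effectively finite-state. For every rational $a$, the sets $\{t:F(t)\ge a\}$ and $\{t:F(t)>a\}$ are effectively regular.

\head{Proof:} A coordinate of a vector $x$ that is below $\tau$ contributes only terms below $\tau$ to $x*M$. Hence $[x*M]_\tau=[[x]_\tau*M]_\tau$, and the finitely many truncated vectors over $V$ serve as states. This gives the second claim for $a>0$. For $a\le0$ each set is either $\Sigma^*$ or the support of $F$, which is accepted by the nondeterministic automaton formed by the positive entries. $\Box$

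\section*{III. Optimal Supervisory Control of Fuzzy DESs}

\subsection*{{\it A. Optimal Controllability Theorem}}

For a string $t$ and $x\in[0,1]$ let
\[
h(t,x)=\min_{i,\,(r,\sigma)}\max\Big\{u_i(\sigma)-x,\ \frac{k_i(P_ir,\sigma)-x}{2}\Big\},
\]
where $(r,\sigma)$ ranges over the steps of $t$, and $h(\epsilon,x)=+\infty$.

\head{Theorem 1.} For every plant, every fuzzy language $K$, and any number of sites,
\begin{equation}\label{formula}
e=\max_{(X,Y)}\ \sup_{t\in\Sigma^*}\ \max\Big\{Y(t)-X(t),\ \min\{X(t)-Y(t),\,h(t,Y(t))\}\Big\}.
\end{equation}
If $\eta\ge e$, then $E(S^\eta)\le\eta$, and every supervisor $S$ with $E(S)\le\eta$ satisfies $S_i\ge S_i^\eta$ for all $i$. In particular, $S^e$ is the least supervisor of minimum error.

\medskip
The proof follows the classical idea of enabling no more than a lower bound requires \cite{RuW,CY2}.

\head{Proof:} Suppose $E(S)\le\eta$. Then $S_i(P_is,\sigma)\ge L_S(s\sigma)\ge\Kb(s\sigma)-\eta$ for all $s$, so $S_i\ge S_i^\eta$. Hence $X\wedge\hS^\eta\le X\wedge\hS\le Y+\eta$. Also $X\ge X\wedge\hS\ge Y-\eta$, which with (\ref{low}) gives $X\wedge\hS^\eta\ge Y-\eta$. Thus some supervisor has error at most $\eta$ if and only if $S^\eta$ does.

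By (\ref{low}), $E(S^\eta)\le\eta$ holds if and only if, for both pairs and all $t$,
\begin{itemize}
\item[(a)] $Y(t)\le X(t)+\eta$, and
\item[(b)] either $X(t)\le Y(t)+\eta$, or some site $i$ and some step $(r,\sigma)$ of $t$ satisfy both $u_i(\sigma)\le Y(t)+\eta$ and $k_i(P_ir,\sigma)\le Y(t)+2\eta$.
\end{itemize}
These conditions say that $\eta$ is at least the right side of (\ref{formula}). That side is nonnegative, as $t=\epsilon$ shows. All the claims follow. $\Box$

\head{Corollary 1.} There is a supervisor with $L_S=\Kb$ and $L_{S,m}=K$ (necessarily nonblocking) if and only if $\Kb(\epsilon)=1$, $\Kb\le L$, $K=\Kb\wedge L_m$, and
\begin{equation}\label{exact}
\Kb(s)\wedge L(s\sigma)\wedge\min_i S^0_i(P_is,\sigma)\le\Kb(s\sigma)\quad\mbox{for all }s,\sigma .
\end{equation}

\head{Proof:} By Theorem 1, such a supervisor exists if and only if $S^0$ is one, and this makes the conditions necessary. Conversely, if $\Kb\le L$, then every term on the left of (\ref{exact}) is at least $\Kb(s\sigma)$, so (\ref{exact}) is an equality. Induction gives $L_{S^0}=\Kb$, and then $L_{S^0,m}=K$. $\Box$

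\head{Remark 1.} For one fully observing site, $k_1(s,\sigma)=\Kb(s\sigma)$ and (\ref{exact}) is equivalent to (\ref{qiu}). Thus Theorems 1 and 2 of \cite{Qiu} are contained in the case $e=0$.

\head{Example 1.} Take one fully observing site. Let the plant generate and mark the crisp language $\{\epsilon\}\cup ba^*$, with $u(b)=0$ and $u(a)=1$. Let $K(\epsilon)=1$ and $K(ba^n)=\lambda^n$ for some $0<\lambda<1$, with $K=0$ elsewhere. Enabling $b$ to degree $x$ gives error $\max\{x,1-x\}$, so $e=1/2$. The supremal controllable sublanguage corresponds to $x=0$ and the infimal controllable superlanguage to $x=1$; both have error $1$. Condition (\ref{qiu}) is violated by at most $1-\lambda$, so a small violation does not imply a small error. Also, no string attains the supremum in (\ref{formula}).

\subsection*{{\it B. Realization of Supervisors for a Given Tolerance}}

\head{Theorem 2.} Given a finite instance and a rational $\eta>0$ in binary, one can decide in polynomial space whether $e\le\eta$. If both automata are max-min, $\eta=0$ is also allowed. For $\eta>0$, each $S_i^\eta$ is computed by a machine with at most $(1+|V\cap[\eta,1]|)^{|Q|}$ states, where $Q$ is the state set of $H$.

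\medskip
For a fixed instance, this number of states is polynomial in $\log(1/\eta)$.

\head{Proof:} The last claim follows from the proof of Lemma 1, since $S_i^\eta=\max\{u_i,[k_i]_\eta-\eta\}$.

We have $e>\eta$ if and only if some pair and some string violate (a) or (b) in the proof of Theorem 1. Every comparison involved has the form
\begin{equation}\label{cmp}
v>w+j\eta,\qquad v,w\in V,\quad j\in\{1,2\}.
\end{equation}
Let $n$ be the total bit length of $\eta$ and the generators. A generator smaller than $1$ is at most $1-2^{-n}$. So a product of $N$ such generators that is at least $x>0$ has $N\le2^n\ln(1/x)$. If $v\in V$ and $v>\eta\ge2^{-n}$, it follows that $v$ has denominator at most $2^{n^22^n}$. Thus every positive number of the form $v-j\eta$ is at least
\[
\tau=2^{-n^22^n-n}\le\eta .
\]
Replacing $v,w$ by $[v]_\tau,[w]_\tau$ does not change the truth of (\ref{cmp}). Indeed, if $v\le j\eta$, both versions are false. If $v>j\eta$, then $v$ is unchanged, and either $w$ is unchanged or $w<\tau\le v-j\eta$ and both versions are true.

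An element of $V\cap[\tau,1]$ is a product of $2^{O(n)}$ generators, so it can be stored in polynomial space as a list of exponents. Iterated multiplication of integers is computable in logarithmic space \cite{HAB}, as are addition and comparison. Applied to inputs of length $2^{O(n)}$, whose bits are recomputed on demand, these algorithms compare stored numbers with one another and with $\tau$, and evaluate (\ref{cmp}), in polynomial space.

Now guess $(X,Y)$ and the value $[Y(t)]_\tau$. Then guess $t$ one event at a time. Keep the truncated vectors of the automata for the basic languages, and one bit recording whether some step has met the second alternative in (b). At the end, verify the guessed value and check for a violation. Savitch's theorem gives a deterministic polynomial-space algorithm. For max-min automata all positive values are generators or $1$, so no truncation is needed and $\eta=0$ is allowed. $\Box$

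\subsection*{{\it C. Exact Optima and Nonblocking Supervisors}}

Two difficulties remain. First, tests of the form $e\le\eta$ do not by themselves identify $e$, which may depend on arbitrarily small degrees, as in Example 1. Second, the least supervisor $S^\eta$ may block.

\head{Example 2.} Let a crisp plant mark $ab$ and $abc$ and generate their prefixes. Take one fully observing site with $u(a)=u(c)=1$ and $u(b)=0$. Let $K(ab)=2/3$ and $K=0$ elsewhere. Enabling $b$ to degree $x$ gives error $\max\{1/3,|x-2/3|,x\}$, and the blocking degree is $1$ unless $x=1$. Hence $e=1/3$ and $e_\nb=1$.

\head{Theorem 3.} Consider a finite instance. Let $J$ be $E$ or $E_\nb$, let $c=\inf_S J(S)$, and call $S$ {\it optimal} if $J(S)=c$.
\begin{itemize}
\item[(i)] The number $c$ is rational, and an optimal supervisor exists.
\end{itemize}
Assume further that $J=E$ or that the observations are nested. Then:
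\begin{itemize}
\item[(ii)] For rational $\eta\in(0,1]$, both $c\le\eta$ and $c<\eta$ are decidable. If $c\le\eta$, a finite-state supervisor with $J(S)\le\eta$ is computable.
\item[(iii)] There is an algorithm that halts exactly when $c>0$, and then returns $c$ and a finite-state optimal supervisor.
\item[(iv)] There is an algorithm that always halts and returns a program computing the outputs of an optimal supervisor as exact fractions. If all $u_i(\sigma)$ are positive, it returns a finite-state optimal supervisor.
\item[(v)] If $J=E_\nb$ and the plant is nonblocking, then $c$ is the minimum of $E$ over all nonblocking supervisors. The supervisors in (ii) and (iii), and that in (iv) when all $u_i(\sigma)$ are positive, are then nonblocking.
\end{itemize}

The proof uses three lemmas. The first reduces the continuum of control actions to the finite set
\[
W_\eta=\{\eta\}\cup\{v:v\in V,\ v>\eta\}\cup\{v-\eta:v\in V,\ v>2\eta\}.
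\]

\head{Lemma 2.} Let $\eta\in(0,1]$ be real. If $c\le\eta$, then some $W_\eta$-valued supervisor $S'$ has $J(S')\le\eta$. If the plant is nonblocking, then every $W_\eta$-valued supervisor with blocking degree at most $\eta$ is nonblocking.

\head{Proof:} Write $W^+=W_\eta\setminus\{\eta\}$. The set $Z=V\cup(V+\eta)$ contains $\eta$ and has no accumulation point above $\eta$. Choose $\gamma>0$ such that
\begin{equation}\label{gap}
Z\cap[w-2\gamma,w)=\emptyset\quad\mbox{for all }w\in W^+ .
\end{equation}
In particular $w-2\gamma>\eta$ for these $w$. Take $S$ with $J(S)<\eta+\gamma$, and put $S_i'=\rho\circ S_i$, where
\[
\rho(x)=\max\big(\{\eta\}\cup\{w\in W^+:x>w-\gamma\}\big).
\]
The map $\rho$ is nondecreasing and $\rho(1)=1$, so $\hS'=\rho\circ\hS$. For $w\in W^+$ we have $\rho(x)\ge w$ if and only if $x>w-\gamma$. Each $u_i(\sigma)$ is at most $\eta$ or lies in $W^+$, so $S'_i\ge u_i$.

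{\it Lower bound.} We show that $X(t)$ and $\hS'(t)$ are at least $Y(t)-\eta$. We may assume $Y(t)>\eta$, so that $Y(t)\in W^+$. Since $X(t)+\eta>Y(t)-\gamma$, (\ref{gap}) gives $X(t)+\eta\ge Y(t)$. The number $w=Y(t)-\eta$ is at most $\eta$ or lies in $W^+$, and $\hS(t)>w-\gamma$. In both cases $\hS'(t)\ge w$.

{\it Upper bound.} Let $x=X(t)\wedge\hS'(t)$. If $x\le\eta$, then $x\le Y(t)+\eta$. Otherwise $x\in W^+$ and
\[
x-\gamma<X(t)\wedge\hS(t)<Y(t)+\eta+\gamma ,
\]
so $Y(t)+\eta\ge x$ by (\ref{gap}). Thus $E(S')\le\eta$.

{\it Blocking.} Let $J=E_\nb$ and $x=L_{S'}(t)>\eta$. Then $x\in W^+$ and $L_S(t)>x-\gamma>\eta+\gamma>B(S)$. Hence there is a string $z$ for which both $L_m(tz)$ and $\hS(tz)$ exceed $x-\gamma$. It follows that $L_m(tz)\ge x$, by (\ref{gap}), and that $\hS'(tz)\ge x$. So $B(S')\le\eta$.

For the last claim, let $S'$ be any such supervisor. Only strings with $x=L_{S'}(t)\le\eta$ need attention. As the plant is nonblocking and suprema in $V$ are attained, some $z$ has $L_m(tz)=L(t)\ge x$. Also $\hS'(tz)\ge\eta\ge x$. $\Box$

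\medskip
Next we use monadic second-order logic (MSO) on full trees $\Gamma^*$ with labels from a finite set. Regular sets of nodes and finite-state labellings are definable in this logic. We need two known facts.
\begin{itemize}
\item[(F1)] Satisfiability of an MSO sentence by a labelling of $\Gamma^*$ is decidable. For a satisfiable sentence, a finite-state labelling satisfying it is computable (Rabin \cite{Rabin}).
\item[(F2)] Let $\Gamma'\subseteq\Gamma$, with projection $P$. From a sentence $\chi$ one can compute a sentence $\chi'$ such that a labelling $f$ of $(\Gamma')^*$ satisfies $\chi'$ if and only if the labelling $f\circ P$ of $\Gamma^*$ satisfies $\chi$.
\end{itemize}
Fact (F2) is a case of the theorem that MSO properties of the unfolding of a transition system are effectively MSO properties of the system \cite{CW}. Indeed, $f\circ P$ is the unfolding of the tree $f$ with a loop added at each node for each letter of $\Gamma\setminus\Gamma'$.

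Let $C$ be a finite set. A tuple $T$ of maps $T_i:\Sigma_i^*\to C$ labels each node $t\in\Sigma^*$ by $(T_1(P_1t),\ldots,T_d(P_dt))$. Fix an MSO sentence $\Phi$, finitely many MSO formulas $\Psi_j(t)$ about such trees, and basic languages $F_j$. Call $T$ {\it good} if its tree satisfies $\Phi$ and
\begin{equation}\label{inf}
\inf\{F_j(t):\Psi_j(t)\mbox{ holds}\}>0\quad\mbox{for every }j,
\end{equation}
where $\inf\emptyset=1$.

\head{Lemma 3.} It is decidable whether a given finite-state tuple is good. For nested observations, it is decidable whether a good tuple exists, and if one does, a finite-state good tuple is computable.

\medskip
The certificates in the proof adapt the limitedness game of Boja\'nczyk \cite{Boj}, which builds on Colcombet and L\"oding \cite{CL}. Eliminating nested observers one at a time is the method of distributed synthesis \cite{PR,KV}. Tree automata were applied to crisp control under partial observation in \cite{AVW}.

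\head{Proof:} Fix $j$ and an automaton $(Q,\iota,M,\varphi)$ marking $F_j$. A {\it run} starts in a state with $\iota(q)>0$ and uses transitions with positive entries. A finite run is {\it accepting} if it ends in a state with $\varphi(q)>0$. A transition is {\it costly} if the automaton is max-product and the entry is less than $1$.

Consider labellings $R$ of $\Sigma^*$ by subsets of $Q\times Q$. A finite or infinite run $q_0q_1\cdots$ on $\sigma_1\sigma_2\cdots$ is {\it selected} if $(q_{l-1},q_l)\in R(\sigma_1\cdots\sigma_l)$ for all $l$. Call $R$ a {\it certificate} if
\begin{itemize}
\item[(R1)] every $t$ satisfying $\Psi_j$ has a selected accepting run, and
\item[(R2)] no infinite selected run has infinitely many costly transitions.
\end{itemize}
Both conditions are expressible in MSO. Let $\Phi'$ state that $\Phi$ holds and that a certificate exists for every $j$.

{\it Every good tuple satisfies $\Phi'$.} By (\ref{inf}), there is an $N$ such that every $t$ satisfying $\Psi_j$ has an accepting run with at most $N$ costly transitions. Let $\kappa(t,q)$ be the least number of costly transitions in a run on $t$ ending in $q$, or $\infty$ if there is no such run. Put $(q,q')$ in $R(t\sigma)$ when $M_\sigma(q,q')>0$ and
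\[
\kappa(t,q)+\beta=\kappa(t\sigma,q')\le N,
\]
where $\beta$ is $1$ if this transition is costly and $0$ otherwise. A selected run on $t$ ending in $q$ has exactly $\kappa(t,q)\le N$ costly transitions, which gives (R2). Each prefix of a cheapest accepting run is cheapest for its own last state. Such a run is therefore selected when $\Psi_j(t)$ holds, which gives (R1).

{\it Every finite-state tuple satisfying $\Phi'$ is good.} Its tree is finite-state and hence definable, so by (F1) it has a finite-state certificate, say with $m$ states. Suppose a selected run has more than $m|Q|$ costly transitions. Then the same pair of certificate state and automaton state occurs just after two of them. Repeating forever the segment between these two positions contradicts (R2). So by (R1), $F_j(t)\ge a^{m|Q|+2}$ whenever $\Psi_j(t)$ holds, where $a$ is the least positive generator.

The first claim now follows from (F1). For the second, it suffices to decide whether some tuple satisfies $\Phi'$, and in that case to find a finite-state one. Consider on $\Sigma_i^*$ the labelling
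\[
y\mapsto(T_i(y),T_{i+1}(P_{i+1}y),\ldots,T_d(P_dy)).
\]
Apply (F2) to $\Phi'$ to get a sentence $\chi_1$ on $\Sigma_1^*$. Given $\chi_i$, quantify the first component of the labelling existentially, and apply (F2) to get $\chi_{i+1}$ on $\Sigma_{i+1}^*$. By nestedness and induction, $\chi_i$ holds of the displayed labelling if and only if $(T_i,\ldots,T_d)$ extends to a tuple satisfying $\Phi'$. Decide the satisfiability of $\chi_d$ by (F1). If it is satisfiable, use (F1) to choose finite-state $T_d,T_{d-1},\ldots,T_1$ in turn, each time defining in MSO the components already chosen. $\Box$

\head{Lemma 4.} Parts (i) and (ii) of Theorem 3 hold.

\head{Proof:} {\it Step 1: the test $c\le\eta$.} For $\theta\in(0,1]$, a $W_\theta$-valued tuple $S$ is a supervisor with $J(S)\le\theta$ if and only if the following hold for all $i$, all $t$ and both pairs:
\begin{itemize}
\item[(C1)] $S_i\ge u_i$ and $\Kb(t)\le\hS(t)+\theta$;
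\item[(C2)] $Y(t)\le X(t)+\theta$ and $X(t)\wedge\hS(t)\le Y(t)+\theta$;
\item[(C3)] (only for $J=E_\nb$) if $L_S(t)>\theta$, then $L_{S,m}(tz)\ge L_S(t)$ for some $z$.
\end{itemize}
In (C3) the supremum over $z$ may be replaced by a witness because the values above $\theta$ lie in the finite set $W_\theta$.

For rational $\theta$ these conditions are effectively expressible in MSO, with $C$ the set of maps $\Sigma\to W_\theta$. Indeed, $\hS(t)$ is read off the labels on the path to $t$. Each inequality in (C2) has the form
\begin{equation}\label{form}
x\le F(t)+\theta,\qquad F\in\{L,L_m,\Kb,K\},\quad x\in V\cup W_\theta .
\end{equation}
It is automatic if $x\le\theta$, and otherwise $x\in W_\theta$. So all three conditions involve only finitely many threshold sets of basic languages, and these are regular by Lemma 1.

For $J=E_\nb$, take $\theta=\eta$ and apply Lemmas 2 and 3, with no formulas $\Psi_j$. This decides $c\le\eta$ and yields a finite-state $W_\eta$-valued supervisor. For $J=E$, use Theorems 1 and 2.

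{\it Step 2: tolerances just below $\eta$.} Fix a real $\eta\in(0,1]$. Let $\Lambda$ be the following finite set of affine functions of $\theta$:
\[
\theta;\qquad v\quad(v\in V,\ v\ge\eta);\qquad v-\theta\quad(v\in V,\ v\ge2\eta).
\]
Choose an interval $I=(\theta_0,\eta)$ with $0<\theta_0<\eta$ such that $V$ meets neither $I$ nor $2I$, and such that each of the functions
\begin{equation}\label{signs}
\ell-\ell',\qquad \ell-v,\qquad \ell+\theta-v,\qquad\mbox{and, if }\ell(\eta)>\eta,\quad \ell-\theta-v
\end{equation}
has constant sign on $I$, for all $\ell,\ell'\in\Lambda$ and $v\in V$. This is possible because the functions $\ell$, $\ell+\theta$, $\ell-\theta$ occurring here are positive at $\eta$, so near $\eta$ they can meet only finitely many $v$. For rational $\eta$, the interval and the signs are computable.

For $\theta\in I$, evaluation at $\theta$ is a bijection from $\Lambda$ to $W_\theta$. The $W_\theta$-valued tuples are thus the evaluations $T(\theta)$ of the $\Lambda$-valued tuples $T$. Fix such a $T$. By (\ref{signs}), the truth of (C1) and (C3) for $T(\theta)$ does not depend on $\theta\in I$. Likewise, each instance of (\ref{form}) either has $x\le\theta$ throughout $I$, or reads
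\[
F(t)\ge\ell(\theta)-\theta
\]
for a fixed $\ell\in\Lambda$ other than $\theta$. If $\ell(\eta)>\eta$, its truth is again independent of $\theta\in I$. Otherwise $\ell$ is the constant $\eta$ or the function $2\eta-\theta$, and we call the instance {\it critical}. A critical instance reads
\begin{equation}\label{crit}
F(t)\ge\eta-\theta\qquad\mbox{or}\qquad F(t)\ge2(\eta-\theta).
\end{equation}

{\it Step 3: part (i).} If $c=0$, then $e=0$, so $E(S^0)=B(S^0)=0$. Let $c>0$. Lemma 2 gives a $W_c$-valued optimal supervisor. Suppose $c$ is irrational, and take $\eta=c$ in Step 2. Since $\eta,2\eta\notin V$, no instance is critical, and evaluation at $\eta$ maps $\Lambda$ onto $W_\eta$. The functions (\ref{signs}) have rational coefficients, so those that are not identically zero do not vanish at $\eta$. All of them therefore have the same sign at $\eta$ as on $I$. Write the optimal supervisor as $T(\eta)$. Then $T(\theta)$ satisfies (C1)--(C3) for $\theta\in I$, so $c\le\theta<c$, a contradiction.

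{\it Step 4: the test $c<\eta$.} Let $\eta$ be rational. For $\Lambda$-valued tuples, let $\Phi$ express (C1), (C3) and the noncritical instances of (C2). For each of the four languages $F$ in (\ref{form}), let $\Psi_F(t)$ say that a critical instance for $F$ occurs at $t$. These formulas are obtained as in Step 1, using any rational point of $I$.

If $T$ is good, then (\ref{inf}) makes all the inequalities (\ref{crit}) true for $\theta$ close enough to $\eta$. Hence $c\le J(T(\theta))\le\theta<\eta$. Conversely, if $c<\eta$, take $\theta\in I$ with $\theta\ge c$. Lemma 2 gives a tuple $T$ with $J(T(\theta))\le\theta$. It is good, since the infima in (\ref{inf}) are at least $\eta-\theta$. Thus $c<\eta$ if and only if a good tuple exists, and for nested observations Lemma 3 decides this.

For $J=E$ and arbitrary observations, consider the single tuple
\[
T_i(\theta)=\max\{\theta,u_i,k_i-\theta\}=\max\{\theta,S_i^\theta\}.
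\]
As a $\Lambda$-valued tuple it is independent of $\theta\in I$. It is determined by $[k_i]_\eta$, so it is finite-state. If $e\le\theta$, its error is at most $\theta$, because $E(S^\theta)\le\theta$ and raising outputs to $\theta$ preserves the upper bound $Y+\theta$. So $e<\eta$ if and only if this tuple is good, which Lemma 3 decides. $\Box$

\head{Proof of Theorem 3:} Parts (i) and (ii) are Lemma 4. For (iii), enumerate the rationals $\eta\in(0,1]$ until $c\le\eta$ holds and $c<\eta$ fails, and then apply (ii). By (i), this search ends exactly when $c>0$.

We turn to (iv), where we may not be able to learn whether $c=0$. For positive $v\in V$, let $g(v)$ be the least distance between two distinct elements of $V$, at least one of which is $\ge v$. Since $v/2\in V$, it is computable from $V\cap[v/2,1]$. It is nondecreasing in $v$ and satisfies $0<g(v)\le v$. Call $v$ {\it safe} if $c\le g(v)/3$. Safety is decidable by (ii). If $c=0$, every positive $v\in V$ is safe. If $c>0$, there is a largest positive unsafe $\tau\in V$, and the safe values are those above $\tau$. In that case let $S$ be the supervisor returned by (iii). Define
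\[
S_i^\sharp(y,\sigma)=
\begin{cases}
S_i^0(y,\sigma),&\mbox{if this value is zero or safe},\\
S_i(y,\sigma)\wedge\tau,&\mbox{otherwise}.
\end{cases}
\]
In the second case $u_i\le S_i^0\le\tau$, so $S_i^\sharp\ge u_i$. The definition is a terminating program: the second case arises only after a test has shown $c>0$, and then $c$, $S$ and $\tau$ are computable.

If $c=0$, then $S^\sharp=S^0$ is optimal and nonblocking. Let $c>0$. Since $E(S)\le c$, Theorem 1 gives $S_i\ge S_i^c$ and $E(S^c)\le c$. As $S_i^0-c\le S_i^c\le S_i^0$, we obtain $S_i\ge S_i^0-c$ and $E(S^0)\le2c$. A safe value is at distance at least $3c$ from every other element of $V$. Hence $S_i>\tau$ wherever $S_i^0>\tau$, and we have the following.
\begin{itemize}
\item[(A)] If $\hS^0(t)>\tau$, then $\hS^\sharp(t)=\hS^0(t)$. Otherwise $\hS^\sharp(t)\le\tau$.
\item[(B)] If $\hS^0(t)>0$, then $\hS^\sharp(t)\wedge\tau=\hS(t)\wedge\tau$. Otherwise $\hS^\sharp(t)=0$.
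\item[(C)] If one of $X(t)\wedge\hS^0(t)$ and $Y(t)$ exceeds $\tau$, then they are equal, since both lie in $V$ and differ by at most $2c$.
\end{itemize}

{\it Error.} Let $x=X(t)\wedge\hS^\sharp(t)$, and recall from (\ref{low}) that $Y\le\hS^0$. If $\hS^0(t)=0$, then $x=Y(t)=0$. If $x>\tau$ or $Y(t)>\tau$, then $\hS^0(t)>\tau$, and $x=Y(t)$ by (A) and (C). In the remaining case $Y(t)\le\tau$, and $x=X(t)\wedge\hS(t)\wedge\tau$ by (B). Then $|x-Y(t)|\le|(X\wedge\hS)(t)-Y(t)|\le c$. Thus $E(S^\sharp)\le c$.

{\it Blocking.} Let $J=E_\nb$ and $x=L_{S^\sharp}(t)$. If $x>\tau$, the preceding paragraph gives $x=\Kb(t)$. Choose $z$ with $K(tz)=x$. The same paragraph gives $L_{S^\sharp,m}(tz)=x$. If $c<x\le\tau$, then $L_S(t)\ge x$ by (B), and (C3) gives a string $z$ with $L_{S,m}(tz)\ge x$. Now $\hS^0(tz)\ge K(tz)\ge x-c>0$, so $L_{S^\sharp,m}(tz)\ge x$ by (B). Thus $B(S^\sharp)\le c$, and $S^\sharp$ is optimal.

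Suppose that $\mu=\min_{i,\sigma}u_i(\sigma)>0$. Then $S_i^0=\max\{u_i,[k_i]_\mu\}$ is finite-state. If $\mu$ is safe, then $S^\sharp=S^0$. Otherwise $c>0$, and a product of the machines for $S^0$ and $S$ computes $S^\sharp$. This proves (iv).

Finally, assume the hypotheses of (v). The supervisors in (ii) and (iii) are $W_\eta$-valued and $W_c$-valued, respectively, so they are nonblocking by Lemma 2. Together with $S^0$ for $c=0$, this shows that some optimal supervisor is nonblocking. As $E=E_\nb$ on nonblocking supervisors, the first claim follows. If $\mu>0$ and $c>0$, then $\hS^0$ is positive everywhere and $S$ is nonblocking. Suprema in $V\cup W_c$ are attained, so the argument above for $c<x\le\tau$ applies to all $0<x\le\tau$. Hence $S^\sharp$ is nonblocking. $\Box$

\head{Remark 2.} The finite-state conclusion of (iv) can fail when some $u_i(\sigma)$ is zero. For $\Sigma=\{a\}$, $L=L_m=1$, $K(a^n)=2^{-n}$ and one fully observing site with $u=0$, the only optimal supervisor has the infinitely many outputs $2^{-n-1}$. Some boundedness argument like Lemma 3 is also unavoidable. If $L=L_m=1$, $u=1$, and $K=2^{-f}$ for a min-plus automaton computing $f$, then $e=1-\inf K$. So $e<1$ holds exactly when $f$ is bounded, the problem solved by Hashiguchi \cite{Hash}.

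\section*{IV. Limits of Testing Controllability of Fuzzy DESs}

We now show that the positive tolerance in Theorems 2 and 3, the nonblocking plant in Theorem 3(v), and the assumption on the observations cannot simply be dropped. We also show that Theorem 2 has the right complexity.

\head{Theorem 4.} Parts (i)--(iii) hold already for one fully observing site with $u=1$, under the promise that $K=\Kb\le L$ and $K(\epsilon)=1$.
\begin{itemize}
\item[(i)] For max-product automata, condition (\ref{qiu}) is undecidable, and so is $e=0$.
\item[(ii)] For max-product plants, it is undecidable whether any nonblocking supervisor exists.
\item[(iii)] For either type of automaton and each fixed rational $\eta\in(0,1)$, deciding $e\le\eta$ is PSPACE-complete. For max-min automata, so is deciding (\ref{qiu}).
\item[(iv)] For either type of automaton, $e_\nb\le1/3$ is undecidable for a crisp nonblocking plant and two sites, each observing a single event.
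\end{itemize}

Parts (i)--(iii) are short reductions from known results. Part (iv) is an analogue of the undecidability of crisp decentralized nonblocking control \cite{Thistle,Tripakis}.

\head{Proof:} Krob \cite{Krob} proved that equality of the functions computed by two weighted automata over $(\mathbb N\cup\{\infty\},\min,+)$ is undecidable. Hence so is the pointwise inequality $f_1\le f_2$. Take such automata for $f_1,f_2$ over an alphabet $\Gamma$, with disjoint state sets $Q_1,Q_2$, and add a new event $\#$.

The plant $G$ has states $Q_1\cup Q_2\cup\{z_0,z_1,z_2\}$. Each initial or transition weight $w$ becomes the degree $2^{-w}$. The state $z_0$ has initial degree $1$ and a loop of degree $1$ for each letter of $\Gamma$. A state of $Q_j$ with final weight $w$ goes to $z_j$ on $\#$ with degree $2^{-w}$. All other initial and transition degrees are zero. Let $H$ be $G$ with $z_2$ deleted, and mark every state of both automata with degree $1$. For $s\in\Gamma^*$,
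\[
L(s)=K(s)=1,\qquad L(s\#)=2^{-\min\{f_1(s),f_2(s)\}},\qquad K(s\#)=2^{-f_1(s)},
\]
and both languages vanish elsewhere. The promise holds. With $u=1$, every supervisor has $L_S=L$, so $e=\|L-K\|$. Each of (\ref{qiu}) and $e=0$ is equivalent to $f_1\le f_2$. This proves (i).

For (ii), unmark $z_2$. Then $pr(L_m)=K$, so a nonblocking supervisor exists if and only if $L=K$.

For (iii), apply the construction of (i) to nondeterministic finite automata, viewed as having weights $0$ and $\infty$. All degrees are then $0$ or $1$, so the two types of multiplication agree and $e\in\{0,1\}$. The inequality $f_1\le f_2$ becomes language inclusion, which is PSPACE-hard \cite{MS}. Membership in PSPACE follows from Theorem 2, together with Corollary 1 and Remark 1 (with $L_m=L$) for condition (\ref{qiu}).

For (iv), let $D$ be a finite set of tiles with nonempty horizontal and vertical compatibility relations $R_2,R_3\subseteq D\times D$. Whether they tile the plane is undecidable \cite{Berger}, and by compactness this is equivalent to tiling $\mathbb N^2$. Write each positive integer as $m_02^p3^q$ with $m_0$ prime to $6$. We see that a tiling exists if and only if there is a sequence $(x_m)_{m\ge1}$ in $D$ with
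\begin{equation}\label{tile}
(x_m,x_{jm})\in R_j\quad\mbox{for all }m\ge1,\ j\in\{1,2,3\},
\end{equation}
where $R_1$ is equality.

The events are $a,b,\#,\alpha_1,\alpha_2,\alpha_3$, the tiles $x\in D$, and copies $y'$ of the tiles $y\in D$. The crisp plant marks the regular set of strings $w_{j,m}xy'$, where $w_{j,m}=\alpha_j(ab^j)^m\#$ and $m\ge1$, and it generates their prefixes. Let $K(w_{j,m}xy')=2/3$ if $(x,y)\in R_j$, and let $K=0$ on all other strings. Site 1 observes only $a$, with $u_1=0$ on the tiles and $u_1=1$ elsewhere. Site 2 observes only $b$, with $u_2=0$ on the copies and $u_2=1$ elsewhere.

Given (\ref{tile}), let $S_1(a^m,x_m)=S_2(b^m,x_m')=1$ for $m\ge1$. Let every other output not forced by $u_i=1$ be $1/3$. This supervisor is nonblocking. A plant string of controlled degree $1$ has $\Kb=2/3$, and also $K=2/3$ if it is marked. Every other plant string has controlled degree $1/3$, which is within $1/3$ of both $0$ and $2/3$. So $E_\nb(S)\le1/3$.

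Conversely, if $e_\nb\le1/3$, Lemma 2 gives a supervisor $S$ with $E_\nb(S)\le1/3$. Put
\[
A_m=\{x:S_1(a^m,x)=1\},\qquad A'_m=\{y:S_2(b^m,y')=1\}.
\]
The string $w_{1,m}$ has controlled degree $1>B(S)$, so one of its finitely many marked extensions has degree $1$. Thus $A_m$ and $A'_m$ are nonempty. For $x\in A_m$ and $y\in A'_{jm}$ we have $L_{S,m}(w_{j,m}xy')=1$, which forces $(x,y)\in R_j$. Taking $j=1$ shows that $A_m=A'_m$ is a singleton $\{x_m\}$, and (\ref{tile}) follows. $\Box$

\section*{V. Concluding Remarks}

We have extended the controllability theorems of \cite{Qiu} from exact matching to the least achievable error. For max-product and max-min automata with rational data, the optimum is rational and attained, every positive rational tolerance can be tested, and an optimal supervisor is computable. The algorithms extend to blocking when the observations are nested. The exact max-product test left open in \cite{Qiu} does not exist, and a polynomial-time max-min test would imply $\mathrm{P}=\mathrm{PSPACE}$.

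Some questions remain. Apart from the test $e\le\eta$, we have proved only decidability for the problems in Theorem 3, and their exact complexity is left open. We have also kept observation crisp, so it would be natural to seek an analogue for the degrees of observability of \cite{QL}. Finally, the supremum norm gives little weight to small degrees, and a relative error measure would call for different methods.

\end{document}
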